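# SHARP POOLED-DIMENSION BOUNDS FOR CONDITIONAL SET DECODERS ON BILINEAR RECOURSE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Learning-augmented column-and-constraint generation replaces the recourse value of a two-stage robust problem with a small set network. The Conditional Set Decoder (CSD) pairs each binary decision with its uncertainty component before pooling. It represents $x^\top\xi$ with one pooled dimension, where separate aggregation needs $n$. We determine how far this advantage extends, assuming one round of sum pooling, continuous element maps, an arbitrary head, and uncertainty in $[0,1]^n$. For every value that is affine in the uncertainty, the least dimension for exact representation equals the minimum rank of a partially specified matrix. For every bilinear value $x^\top A\xi$, we also determine, to within one, the least dimension that permits arbitrarily small uniform error. It is $n$ minus the largest nullity obtainable by changing the diagonal of a principal submatrix of $A$. Thus, on bilinear recourse, separate aggregation with one weighted product matches every CSD using at most one extra dimension. An explicit, arbitrarily small perturbation of $x^\top\xi$ needs $n-\lfloor\sqrt n\rfloor$ dimensions for arbitrary accuracy, and one more suffices. For general affine values, nonlinear element maps can help: we construct values for which they attain arbitrary accuracy in dimension $k+2$, while affine element maps need at least $2k$.

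## 1 INTRODUCTION

A planner who commits to projects before their costs are known, and adapts afterward, solves a two-stage robust problem

$$\min_{x\in X}\max_{\xi\in\Xi}Q(x,\xi),$$

where $Q$ is the optimal recourse value. Neur2RO embeds a learned surrogate for $Q$ in column-and-constraint generation (C&CG) (Dumouchelle et al., 2024). The surrogate becomes part of a mixed-integer program, so its pooled state should be small.

The CSD paper (Anonymous, 2026) shows that the order of interaction and pooling affects this size. If $x$ and $\xi$ are pooled separately, $Q=x^\top\xi$ requires $n$ scenario dimensions. If each pair $(x_j,\xi_j)$ is encoded jointly, one dimension suffices. In all of that paper's constructions, decision $j$ interacts only with uncertainty component $j$. It gives no lower bound for CSD itself.

We ask how much conditioning saves when decisions also affect exposure to other components. The simplest such recourse is

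$$Q_A(x,\xi)=\min_y\{\xi^\top y:y=A^\top x\}=x^\top A\xi .\tag{1}$$

CSD can absorb any diagonal part of $A$ into one pooled coordinate. We prove that this mechanism, together with its limits, accounts for everything that continuous element maps can achieve.

The main difficulty is approximation. Element maps may change with the target accuracy, need not converge, and may even fill space. We truncate each element map at a scale selected by a fixed-point theorem, until the resulting arcs are in isotropic position. A volume comparison then extracts a linear encoder without increasing the dimension.

For binary decisions, uncertainty in $[0,1]^n$, and one round of continuous sum pooling, our contributions are:

- We characterize the dimension needed to represent exactly any value affine in $\xi$ (Theorem 1).
- We bound the dimension needed for arbitrary accuracy in terms of a Jacobian of $Q$, without differentiating the network (Theorem 2). For every bilinear value, the bound is sharp to within one (Theorem 3).
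- We give an explicit bilinear value for which this dimension is $n-\lfloor\sqrt n\rfloor$, to within one (Theorem 4). We also locate both thresholds for the shuffled control of the CSD paper (Proposition 5).
- We show that, for general affine values, nonlinear element maps can reduce the dimension needed for arbitrary accuracy by a factor approaching two (Theorem 6).

## 2 Related Work

**Learning-augmented C&CG.** Theorem 1 of Anonymous (2026) bounds the dimension of a separate scenario encoder using invariance of domain and the Borsuk–Ulam theorem. Its Proposition 3 shows that appending the unweighted statistic $\sum_jx_j\xi_j$ does not close the gap to CSD. Our Theorem 3 shows that one weighted statistic closes it, to within one dimension, for every value of the form (1).

**Set representations and aggregation.** Deep Sets (Zaheer et al., 2017) needs dimension $n$ to approximate all continuous symmetric functions of $n$ scalars (Wagstaff et al., 2022). For elements in $\mathbb R^p$, dimension $2np+1$ suffices (Dym & Gortler, 2025) and $p(n-1)$ is necessary (Syed et al., 2026). The last bound also covers index-dependent element maps. These lower bounds construct particular hard functions. We determine the required dimension for each member of a given class.

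**Linear and nonlinear encoders.** Rank bounds for real-valued messages are classical when the encoders are differentiable (Abelson, 1980). Minimum-rank completion describes linear index codes (Bar-Yossef et al., 2011) and is related to matrix rigidity (Valiant, 1977). Over finite alphabets, nonlinear index codes can be much shorter (Lubetzky & Stav, 2009). Our results compare linear and nonlinear encoders under continuity and additivity alone.

**Geometric tools.** We use the volume inequality of Banakh et al. (2018) and the mixed-discriminant inequality of Gurvits (2006). Our truncation lemma adapts the idea of isotropic scaling (Forster, 2002) from vectors to curves. The generic dimension count in Theorem 4 is standard in matrix completion (Bernstein et al., 2020). Our explicit example is a Calogero–Moser matrix (Wilson, 1998). Its analysis uses the classical count of cusps on rational curves (Eisenbud & Harris, 1983) and the reality theorem of Mukhin et al. (2009).

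## 3 Preliminaries

### 3.1 Conditionally aggregated surrogates

Let $X\subseteq\{0,1\}^n$ and $\Xi=[0,1]^n$, and write $[n]=\{1,\dots,n\}$. A *conditional surrogate of dimension $d$* is

$$z(x,\xi)=\sum_{j=1}^n g_j(x_j,\xi_j)\in\mathbb R^d,\qquad \widehat Q(x,\xi)=h\big(x,z(x,\xi)\big),\tag{2}$$

where each $g_j(b,\cdot)$ is continuous and $h$ is arbitrary. Let $d_{\rm ex}(Q)$ be the least $d$ for which $\widehat Q=Q$ is possible. Let $d_{\rm ap}(Q)$ be the least $d$ for which $\sup_{X\times\Xi}|\widehat Q-Q|$ can be made arbitrarily small. Then $d_{\rm ap}\le d_{\rm ex}\le n$.

Model (2) includes every CSD whose $j$th feature row is a continuous function of $(x_j,\xi_j)$ and static attributes. Our lower bounds therefore hold for all hidden widths and depths.

Conversely, a CSD with component identifiers can use different maps $g_j$. For $d\ge1$, adding a large constant times $2^jx_j$ to the first coordinate of $g_j$ makes $x$ recoverable from $z$. Giving $x$ to the head thus costs no dimension.

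### 3.2 Completion parameters

Suppose $Q(x,\xi)=c(x)+y(x)^\top\xi$. The *conditional rank* $\operatorname{crk}(y)$ is the least $d$ for which there are vectors $w(x),v_{j,b}\in\mathbb R^d$ satisfying

$$y_j(x)=w(x)^\top v_{j,x_j}\qquad(x\in X,\ j\in[n]).\tag{3}$$

Equivalently, it is the least rank of an $|X|\times2n$ matrix whose entry $(x,(j,b))$ is $y_j(x)$ when $b=x_j$ and is otherwise free.

For a real square matrix $A$, let $A_U$ be its principal submatrix on a nonempty index set $U$. Define

$$\nu(A)=\max_{D\text{ real diagonal}}\dim\ker(A-D),\qquad \bar\nu(A)=\max_U\nu(A_U).$$

Taking $|U|=1$ shows that $\bar\nu(A)\ge1$.

## 4 Motivation

The known bound for separate aggregation gives some information about CSD. Fix $\xi_j$ for $j\in S$, and consider only decisions supported on $S$. The other components then form a separate encoder, so Theorem 1 of Anonymous (2026) yields $d_{\rm ap}(Q_A)\ge\operatorname{rank}A_{S,S^c}$. This bound never exceeds $n/2$.

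A sharp bound must also distinguish representation from approximation. Consider $Q=x_1\xi_2+x_2\xi_1$ and the scalar state

$$z=\delta^{x_1}\xi_1+\delta^{x_2}\xi_2 .\tag{4}$$

Output $0$, $z$, or $z/\delta$ when $x_1+x_2$ is $0$, $1$, or $2$, respectively. The error is at most $\delta$, so $d_{\rm ap}=1$.

However, (3) has no solution with $d=1$. The decision $(1,0)$ forces $v_{1,1}=0$, which the decision $(1,1)$ forbids. Theorem 1 below therefore gives $d_{\rm ex}=2$. Increasingly accurate surrogates need not have an exact surrogate as a limit.

## 5 Pooled Dimension of Conditional Aggregation

### 5.1 Exact representation

**Theorem 1 (Conditional rank).** *If $Q(x,\xi)=c(x)+y(x)^\top\xi$ on $X\times[0,1]^n$, then $d_{\rm ex}(Q)=\operatorname{crk}(y)$. Element maps that are linear in $\xi_j$ attain this dimension.*

The theorem also gives lower bounds for discrete recourse with uncertain costs, $Q(x,\xi)=\min_{y\in Y(x)}\xi^\top y$ with finite nonempty sets $Y(x)$. Take an interior scenario at which every decision has a unique optimal recourse $y^\star(x)$. On a small box around it, $Q=y^\star(x)^\top\xi$. Hence $d_{\rm ex}(Q)\ge\operatorname{crk}(y^\star)$.

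### 5.2 Uniform approximation

The next bound does not require $Q$ to be affine.

**Theorem 2 (Jacobian bound).** *Fix $x^0\in\{0,1\}^n$, and let $x^i$ differ from $x^0$ only in coordinate $i$. Suppose that $x^1,\dots,x^n\in X$ and that each $Q(x^i,\cdot)$ is differentiable at an interior point $\xi^0$. Set $A_{ij}=\partial_{\xi_j}Q(x^i,\xi^0)$. Then*

$$d_{\rm ap}(Q)\ge n-\bar\nu(A).$$

For bilinear recourse, both thresholds are now determined to within one.

**Theorem 3 (Bilinear recourse).** *For $X=\{0,1\}^n$ and every $A\in\mathbb R^{n\times n}$,*

$$n-\nu(A)\le d_{\rm ex}(Q_A)\le n-\nu(A)+1,$$
$$n-\bar\nu(A)\le d_{\rm ap}(Q_A)\le n-\bar\nu(A)+1 .$$

*Each upper bound is achieved by a linear scenario encoder that does not depend on $x$, together with one statistic $\sum_jD_jx_j\xi_j$. For approximation, the encoder and weights depend on the target accuracy.*

Thus only one pooled coordinate needs to be conditioned on the decision. Appendix A contains all proofs.

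## 6 Examples

### 6.1 A recourse value that needs almost every dimension

Let $H$ be the $n\times n$ matrix with $H_{ii}=0$ and $H_{ij}=1/(i-j)$ for $i\ne j$.

**Theorem 4 (Square-root saving).** *We have $\bar\nu(H)=\lfloor\sqrt n\rfloor$. Consequently, for every $\delta\ne0$, the value*

$$Q(x,\xi)=x^\top\xi+\delta\sum_{i\ne j}\frac{x_i\xi_j}{i-j}$$

*on $\{0,1\}^n\times[0,1]^n$ satisfies*

$$n-\lfloor\sqrt n\rfloor\le d_{\rm ap}(Q)\le n-\lfloor\sqrt n\rfloor+1 .$$

*Moreover, $d_{\rm ap}(Q_A)\ge n-\lfloor\sqrt n\rfloor$ for Lebesgue-almost every $A$.*

Since $H$ is skew-symmetric, $I+\delta H$ is invertible, and separate aggregation needs $n$ dimensions. Conditioning saves $n-1$ of them when $\delta=0$, and at most $\sqrt n$ when $\delta\ne0$.

### 6.2 Shuffled correspondence

The controlled experiment of Anonymous (2026) shifts the decisions cyclically before pairing them with the uncertainty components. After relabeling and scaling, its target is $Q=\sum_ix_i\xi_{i+1}$, with indices modulo $n$.

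**Proposition 5 (Cost of a cyclic shift).** *For this value on $\{0,1\}^n\times[0,1]^n$ with $n\ge2$,*

$$n-1\le d_{\rm ex}(Q)\le n,\qquad \lceil n/2\rceil\le d_{\rm ap}(Q)\le\lceil n/2\rceil+1 .$$

Together with (4), this shows that a shuffled scalar state can be arbitrarily accurate exactly when $n\le2$. The reported experiment is consistent with this threshold. It tests $n=1,2,4,\dots,32$, and the shuffled model falls to the level of separate aggregation starting at $n=4$.

### 6.3 When nonlinear element maps help

Theorems 1 and 3 might suggest that affine element maps are always nearly optimal for affine values. This is false for approximation.

**Theorem 6 (Nonlinear advantage).** *For every $k\ge2$, there are $n$, a set $X\subseteq\{0,1\}^n$, and a value $Q(x,\xi)=y(x)^\top\xi\in[0,1]$ with the following properties.*

1. *$d_{\rm ap}(Q)\le k+2$.*
2. *Every surrogate of dimension less than $2k$ whose element maps are affine in $\xi_j$ has uniform error at least $1/2$, whatever its head.*

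The error $1/2$ is already attained by a constant prediction.

## 7 Conclusion

We determined the pooled dimension needed to represent affine recourse values exactly. We also determined, to within one, the dimension needed to approximate bilinear values arbitrarily well. For almost every bilinear value, conditioning saves at most $\sqrt n$ of the $n$ dimensions.

These thresholds concern uniform value error. We show that a positive error remains below $d_{\rm ap}$, but do not determine its size or its effect on C&CG decisions. Binary uncertainty and uncertainty factors shared across rows lie outside the model. Whether the factor two in Theorem 6 can be exceeded remains open.

## A PROOFS

We write $|\cdot|$ for the Euclidean norm. The lower bounds in Theorems 1 and 2 use the following case of Banakh et al. (2018, Theorem 4).

**Lemma 7 (Volume of a sum of curves).** *Let $\Gamma_1,\dots,\Gamma_p\subset\mathbb R^p$ be continuous images of compact intervals, each containing $0$. For any $u_j\in\Gamma_j$,*

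$$\operatorname{vol}(\Gamma_1+\dots+\Gamma_p)\ge|\det(u_1,\dots,u_p)|.$$

### A.1 Proof of Theorem 1

Given (3), take $g_j(b,t)=tv_{j,b}$ and $h(x,z)=c(x)+w(x)^\top z$. This proves $d_{\rm ex}\le\operatorname{crk}(y)$.

Conversely, take an exact surrogate of dimension $d$. Put $\gamma_{j,b}(t)=g_j(b,t)-g_j(b,0)$ and

$$L_{j,b}=\operatorname{span}\{(\gamma_{j,b}(t),t):t\in[0,1]\}\subseteq\mathbb R^{d+1}.$$

Choose $(v_{j,b},\sigma_{j,b})\in L_{j,b}$ generically, in the following sense. Every $\sigma_{j,b}$ is nonzero, and a minor of the $d\times2n$ matrix $(v_{j,b})$ vanishes only if it vanishes for all choices. This requires avoiding the zeros of finitely many nonzero polynomials on $\prod L_{j,b}$.

Fix $x$, suppress the index $b=x_j$, and let $V=(v_1,\dots,v_n)$. We claim that

$$Va=0\quad\Longrightarrow\quad\sum_ja_j\sigma_jy_j(x)=0.\tag{5}$$

The kernel of $V$ is spanned by vectors whose supports are minimal dependent sets of columns. Suppose such a vector $a$, with support $J$, violates (5).

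Let $W=\operatorname{span}\{v_j:j\in J\}$, which has dimension $|J|-1$. By genericity, the columns in $J$ remain dependent when any one $v_j$ is replaced by $\gamma_j(t)$. The other columns form a basis of $W$. Hence $\gamma_j(t)\in W$ for all $j\in J$ and all $t$.

The curves $\eta_j(t)=(\gamma_j(t),y_j(x)t)$, $j\in J$, therefore lie in $W\times\mathbb R$. Since $a$ violates (5), the vectors $(v_j,\sigma_jy_j(x))$, $j\in J$, form a basis of this space. Each is a linear combination of points on the corresponding curve. By multilinearity of the determinant, some points $\eta_j(t_j)$ also form a basis. Lemma 7 shows that the sum of these curves has positive volume in $W\times\mathbb R$.

Now apply exactness to scenarios supported on $J$. It shows that, on this compact sum, the last coordinate is a function of the $W$-coordinate. The volume is then zero by Fubini's theorem. This contradiction proves (5).

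By (5), there is a vector $w(x)$ with $\sigma_{j,x_j}y_j(x)=w(x)^\top v_{j,x_j}$ for all $j$. The vectors $v_{j,b}/\sigma_{j,b}$ satisfy (3). □

### A.2 Balanced arcs

For approximation, we need to compare the size of the pooled image with a determinant of points on the element curves. Whole curves can have very different scales. The next lemma balances them while shortening only $d$ curves.

**Lemma 8 (Balanced arcs).** *Let $1\le d<n$, and let $\gamma_1,\dots,\gamma_n:[0,1]\to\mathbb R^d$ be continuous. Suppose $\gamma_j(t)=tb_j$ near $t=0$, where any $d$ of the vectors $b_j$ are independent. Then there are an invertible matrix $M$, a set $B\subset[n]$ of size $d$, and times $\tau_j\in(0,1]$ such that*

1. *$\tau_j=1$ for $j\notin B$;*
2. *$|M\gamma_j(t)|\le1$ for all $j$ and $0\le t\le\tau_j$;*
3. *$|\det(M\gamma_j(\tau_j):j\in B)|\ge e^{-n/2}$.*

*Proof.* For a symmetric $d\times d$ matrix $G$, let $T_j(G)$ be the set of $\tau\in[0,1]$ satisfying both of the following conditions:

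- $|e^G\gamma_j(t)|\le1$ for all $t\le\tau$;
- $\tau=1$ or $|e^G\gamma_j(\tau)|=1$.

This set is nonempty, excludes $0$, and has a closed graph as a function of $G$. Define

$$\mathcal S_j(G)=\operatorname{conv}\{uu^\top:u=e^G\gamma_j(\tau),\ \tau\in T_j(G)\},\qquad\mathcal S(G)=\sum_j\mathcal S_j(G).$$

The values of $\mathcal S$ are nonempty convex subsets of the compact convex set $\mathcal P=\{S\succeq0:\operatorname{tr}S\le n\}$. Its graph is closed by Carathéodory's theorem.

*Step 1: some $G$ satisfies $I\in\mathcal S(G)$.* Let $\Pi_R$ be projection onto the ball of symmetric matrices with Frobenius norm at most $R$. On the product of this ball with $\mathcal P$, apply Kakutani's theorem to

$$(G,S)\mapsto\{\Pi_R(G+I-S)\}\times\mathcal S(G).$$

A fixed point has $S\in\mathcal S(G)$ and $I-S=\mu G$, where $\mu\ge0$, and $\mu>0$ only if $\|G\|_F=R$.

Suppose $\mu>0$ for every $R=1,2,\dots$. A unit eigenvector $q$ of $G$ with eigenvalue $\lambda$ satisfies

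$$q^\top Sq=1-\mu\lambda.\tag{6}$$

If $\lambda<0$, then

$$1<q^\top Sq\le ne^{2\lambda}\max_{j,t}|\gamma_j(t)|^2.$$

Thus the eigenvalues are bounded below independently of $R$. Pass to a subsequence along which orthonormal eigenbases converge, $k\ge1$ eigenvalues tend to $+\infty$, and the others remain bounded. Let $W$ be the limiting span of the $d-k$ eigenvectors with bounded eigenvalues.

At most $d-k$ of the vectors $b_j$ lie in $W$. For every other $j$, we have $|e^Gb_j|\to\infty$. Eventually that curve leaves the unit ball during its initial straight segment, so

$$\mathcal S_j(G)=\{u_ju_j^\top\},\qquad u_j=e^Gb_j/|e^Gb_j|.$$

The components of $u_j$ along eigenvectors with bounded eigenvalues tend to zero. Summing $q^\top Sq$ over the other $k$ eigenvectors therefore gives at least $n-(d-k)-o(1)$, which eventually exceeds $k$. By (6), each of these $k$ terms is less than one. This contradiction shows that $\mu=0$ for some $R$, and then $S=I$.

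*Step 2: selection of $B$.* Write $I=\sum_jS_j$ with $S_j\in\mathcal S_j(G)$. Put $m=n-d$ and $\theta_j=1-\operatorname{tr}S_j$. Then $\theta_j\ge0$ and $\sum_j\theta_j=m$. The $n\times n$ matrices

$$\widetilde S_j=S_j\oplus(\theta_j/m)I_m,\qquad j\in[n],$$

are positive semidefinite, have trace one, and sum to $I_n$. Gurvits (2006) proves that, for any matrices with these properties, the coefficient of $z_1\cdots z_n$ in $\det(\sum_jz_j\widetilde S_j)$ is at least $n!/n^n\ge e^{-n}$.

Here the determinant factors as

$$\det\Big(\sum_jz_jS_j\Big)\Big(\sum_j\theta_jz_j/m\Big)^m .$$

For $|B|=d$, let $\Delta_B$ be the coefficient of $\prod_{j\in B}z_j$ in the first factor. The coefficient of $\prod_{j\notin B}z_j$ in the second is $p_B=m!\prod_{j\notin B}(\theta_j/m)$. We have $\sum_Bp_B\le1$ and $\sum_Bp_B\Delta_B\ge e^{-n}$. Hence some $B$ has $p_B>0$ and $\Delta_B\ge e^{-n}$.

For $j\notin B$, we then have $\operatorname{tr}S_j<1$. This forces $1\in T_j(G)$, and we take $\tau_j=1$. By the Cauchy–Binet formula, $\Delta_B$ is a convex combination of numbers $\det(e^G\gamma_j(\tau_j):j\in B)^2$ with $\tau_j\in T_j(G)$. Choose times for which this number is at least $e^{-n}$, and set $M=e^G$. □

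### A.3 Proof of Theorem 2

We first record a way to bound $\bar\nu$ from below.

**Lemma 9.** *Let $K\subseteq\mathbb R^n$ have dimension $m\ge1$. If, for every $i$, the functionals $w\mapsto w_i$ and $w\mapsto(Aw)_i$ are linearly dependent on $K$, then $\bar\nu(A)\ge m$.*

*Proof.* Let $U$ consist of the coordinates that do not vanish identically on $K$. For $i\in U$, there is a number $D_i$ with $(Aw)_i=D_iw_i$ on $K$. Vectors in $K$ are supported on $U$, so restriction to $U$ embeds $K$ in $\ker(A_U-D)$. □

Let $d=d_{\rm ap}(Q)$. If $d\ge n-1$, the theorem follows from $\bar\nu\ge1$. If $d=0$, each $Q(x^i,\cdot)$ is constant, so $A=0$ and $\bar\nu(A)=n$. Assume $1\le d\le n-2$.

*Step 1: localization.* Fix $\epsilon>0$. By differentiability, there is $\delta>0$ such that $\xi^0+\delta[0,1]^n\subseteq\Xi$ and

$$|Q(x^i,\xi^0+\delta t)-Q(x^i,\xi^0)-\delta(At)_i|\le\epsilon\delta/8$$

for all $i$ and $t\in[0,1]^n$. Take a surrogate of dimension $d$ with error at most $\epsilon\delta/8$. Define

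$$\gamma_j(s)=g_j(x_j^0,\xi_j^0+\delta s)-g_j(x_j^0,\xi_j^0),\qquad E(t)=\sum_j\gamma_j(t_j).$$

The pair $(E(t),t_i)$ determines $z(x^i,\xi^0+\delta t)$. Therefore

$$E(t)=E(t')\ \text{ and }\ t_i=t_i'\quad\Longrightarrow\quad|(A(t-t'))_i|<\epsilon.\tag{7}$$

For each $i$, property (7) says that $E(t)-E(t')$ has no zero on a certain compact set of pairs. It therefore survives sufficiently small uniform perturbations of the curves. Replace each curve by a fine polygonal interpolant, and perturb its first vertex after the origin, so that Lemma 8 applies. Then replace $\gamma_j$ by $M\gamma_j$, which also preserves (7).

*Step 2: candidate kernel vectors.* Let $V$ have columns $\gamma_j(\tau_j)$, and let $V_B$ be its submatrix with columns in $B$. For $l\notin B$, let $a^l\in\ker V$ have entry $1$ at $l$ and entry $0$ at all other indices outside $B$. The columns of $V$ have norm at most one. Cramer's rule and Hadamard's inequality therefore give $\|a^l\|_\infty\le e^{n/2}$.

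Set $w^l_j=\tau_ja^l_j$. These $n-d$ vectors are bounded independently of $\epsilon$. Since $\tau_j=1$ outside $B$, they restrict to the standard basis on $[n]\setminus B$.

*Step 3: volume comparison.* Fix $i\in[n]$ and distinct $l,l'\notin B$. For $j\in J=B\cup\{l,l'\}$, consider the curves

$$\eta_j(s)=\big(\gamma_j(s),\ \mathbf 1[j=i]\,s,\ A_{ij}s\big)\in\mathbb R^{d+2},\qquad0\le s\le\tau_j.$$

Their sum consists of points $(E(t),t_i,(At)_i)$ with $t$ supported on $J$. The first $d+1$ coordinates lie in $[-n,n]^d\times[0,1]$. By (7), they determine the last coordinate to within an interval of length $\epsilon$. The sum thus has volume at most $(2n)^d\epsilon$.

Consider the matrix with columns $\eta_j(\tau_j)$, $j\in J$. Adding multiples of the columns in $B$ turns column $l$ into $(0,w_i^l,(Aw^l)_i)$, and likewise for $l'$. The result is block triangular. Lemma 7 and $|\det V_B|\ge e^{-n/2}$ now give

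$$\big|w_i^l(Aw^{l'})_i-w_i^{l'}(Aw^l)_i\big|\le e^{n/2}(2n)^d\epsilon.\tag{8}$$

*Step 4: the limit.* Let $\epsilon\to0$ along a sequence on which $B$ is constant and all vectors $w^l$ converge. Their limits still restrict to the standard basis outside $B$, so they span a space $K$ of dimension $n-d$. By (8), the functionals $w_i$ and $(Aw)_i$ are dependent on $K$ for every $i$. Lemma 9 gives $\bar\nu(A)\ge n-d$. □

### A.4 Proof of Theorem 3

*Lower bounds.* Here $y(x)=A^\top x$. Applying (3) to $x=e_i$ gives $A_{ij}=w(e_i)^\top v_{j,0}$ for $j\ne i$. Thus $A$ differs by a diagonal matrix from a matrix of rank at most $\operatorname{crk}(y)$. Theorem 1 gives $d_{\rm ex}\ge n-\nu(A)$. Theorem 2 with $x^0=0$ gives $d_{\rm ap}\ge n-\bar\nu(A)$.

*Exact upper bound.* Suppose $A=D+PR$, where $D$ is diagonal and $R$ has $r$ rows. The pooled state

$$\Big(R\xi,\ \sum_jD_jx_j\xi_j\Big)\in\mathbb R^{r+1}\tag{9}$$

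determines $Q_A$ once $x$ is known. We can take $r=n-\nu(A)$.

*Approximate upper bound.* Choose $U$ and $D$ with $\dim\ker(A_U-D)=\bar\nu(A)$, and put $T=[n]\setminus U$. In block form, define

$$L_\delta=\begin{pmatrix}A_U-D&0\\0&0\end{pmatrix}+\begin{pmatrix}\delta A_{UT}\\I\end{pmatrix}\begin{pmatrix}A_{TU}&A_T+\delta^{-1}I\end{pmatrix}.$$

Its rank is at most $|U|-\bar\nu(A)+|T|=n-\bar\nu(A)$. Multiplying out gives

$$L_\delta+\operatorname{diag}(D,-\delta^{-1}I)=A+O(\delta).$$

Applying (9) to the left-hand side yields uniform error $O(\delta)$. □

### A.5 Proof of Theorem 4

Fix $U\subseteq[n]$ with $|U|=s$. Over either $\mathbb R$ or $\mathbb C$, the map

$$w\mapsto p_w(z)=\Big(\prod_{j\in U}(z-j)\Big)\sum_{j\in U}\frac{w_j}{z-j}$$

is an isomorphism onto the polynomials of degree less than $s$. Near $i\in U$, the sum equals $w_i/(z-i)+(H_Uw)_i+O(z-i)$. Hence $p_w$ vanishes to order at least two at $i$ exactly when $w_i=(H_Uw)_i=0$.

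Say that a polynomial space $P$ has a *cusp at $i$* if its members vanishing to order at least two at $i$ form a subspace of codimension at most one. This holds exactly when $w_i$ and $(H_Uw)_i$ are dependent on the corresponding space of vectors.

*Upper bound on $\bar\nu(H)$.* An $m$-dimensional kernel of $H_U-D$ gives an $m$-dimensional space $P$ with a cusp at every point of $U$. At each such point, $P$ has a basis with vanishing orders at least $0,2,3,\dots,m$. Its Wronskian therefore vanishes there to order at least $m-1$.

Choosing instead a basis with distinct degrees shows that the Wronskian is nonzero and has degree at most $m(s-m)$. Thus

$$s(m-1)\le m(s-m),$$

which gives $m^2\le s\le n$.

*Lower bound on $\bar\nu(H)$.* Let $m=\lfloor\sqrt n\rfloor$. The case $m=1$ is immediate. Otherwise take $s=m^2$ and $U=[s]$.

In the complex Grassmannian of $m$-dimensional spaces of polynomials of degree less than $s$, a cusp at a given point defines a Schubert variety of class $\sigma_{(1^{m-1})}$. By Pieri's rule, multiplication by this class sums over all valid ways of adding one box to all but one of the $m$ rows of a Young diagram.

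Starting from the empty diagram, omit rows $m,m-1,\dots,1$ in turn, and perform this cycle $m$ times. Every intermediate diagram is valid, and the last is the full $m\times(s-m)$ rectangle. Therefore $\sigma_{(1^{m-1})}^{\,s}\ne0$, and some complex space $P$ has cusps at all $s$ points.

These cusps account for $s(m-1)=m(s-m)$ roots of the Wronskian, so all its roots are real. Mukhin et al. (2009) prove that a complex space of polynomials whose Wronskian has only real roots has a basis of real polynomials. Lemma 9, applied to $H_U$ and the corresponding real space, gives $\bar\nu(H)\ge m$.

Adding a diagonal matrix or multiplying by a nonzero scalar preserves $\bar\nu$. The bounds for $I+\delta H$ now follow from Theorem 3.

*Almost every matrix.* The $s\times s$ matrices of nullity at least $m$ form an algebraic set of dimension $s^2-m^2$. Adding arbitrary diagonals produces a semialgebraic set of dimension at most $s^2-m^2+s$. This set has measure zero when $m^2>n\ge s$. A finite union over principal submatrices shows that $\bar\nu(A)\le\lfloor\sqrt n\rfloor$ almost everywhere. Apply Theorem 3. □

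### A.6 Proof of Proposition 5

Here $(Aw)_i=w_{i+1}$. A vector in $\ker(A-D)$ is determined by its first entry, and $D=I$ gives a nonzero kernel. Thus $\nu(A)=1$.

A proper subset $U$ of the cycle has at most $\lfloor n/2\rfloor$ maximal runs of consecutive indices. A vector in $\ker(A_U-D)$ is determined by its first entry in each run. For the set $U$ of even indices, $A_U=0$. Hence $\bar\nu(A)=\lfloor n/2\rfloor$, and Theorem 3 applies. □

### A.7 Proof of Theorem 6

Let $N$ be large, and let $\pi:[N]^2\to[k]$ be a table chosen below. There are three kinds of components:

- $N$ signal blocks, with uncertainties $t_{a,1},\dots,t_{a,k}$ for $a\in[N]$;
- $N$ background blocks, with uncertainties $u_{r,1},\dots,u_{r,k}$ for $r\in[N]$;
- $k+1$ selectors, numbered $0,\dots,k$, whose uncertainties do not affect $Q$.

A decision $(a,r,l)$ sets the entries of $x$ to one exactly on signal block $a$, background block $r$, and selector $l$. We call these components active. Define

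$$Q=\begin{cases}t_{a,l},&l\ge1,\\u_{r,\pi(a,r)},&l=0.\end{cases}$$

*Nonlinear maps.* This construction works for every $\pi$. It applies, at several scales, the idea that a winding curve improves the precision of an analog message (Shannon, 1949).

Identify $\mathbb R^{k+2}$ with $\mathbb R^k\times\mathbb C$, and fix $0<\delta<1$. Selectors and inactive components contribute zero. An active background component $(r,j)$ contributes $(\delta^{2r}u_{r,j}e_j,0)$. An active signal component $(a,j)$ contributes

$$\Big(t_{a,j}e_j,\ \sum_{q:\,\pi(a,q)=j}\delta^q\exp(\mathrm i\,t_{a,j}/\delta^{2q})\Big).$$

Suppose two scenarios have the same pooled state under $(a,r,l)$, and write $\Delta$ for their difference. The first $k$ coordinates give

$$\Delta t_{a,j}=-\delta^{2r}\Delta u_{r,j},\qquad\text{so}\qquad|\Delta t_{a,j}|\le\delta^{2r}.$$

The complex coordinate has one term for each $q\in[N]$.

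- A term with $q<r$ changes by at most $\delta^{2r-q}\le\delta^{r+1}$.
- A term with $q>r$ changes by at most $2\delta^{r+1}$.
- The term $q=r$ changes by at least $\delta^r|\Delta u_{r,\pi(a,r)}|/2$, since $|e^{\mathrm i\theta}-1|\ge|\theta|/2$ for $|\theta|\le1$.

The changes sum to zero, so $|\Delta u_{r,\pi(a,r)}|\le4N\delta$. Thus, for each decision, $Q$ varies by at most $4N\delta$ among scenarios with a given pooled state. A head that returns any one of these values has error at most $4N\delta$. Letting $\delta\to0$ proves part 1.

*Affine maps.* By padding with zeros, assume that the dimension is $2k-1$. The slopes of the $2Nk$ signal and background components in their active states are described by $v=2Nk(2k-1)$ real parameters.

For each $(a,r)$, the slopes of these two blocks form a $(2k-1)\times2k$ matrix. Its signed maximal minors give a kernel vector $c^{a,r}$. Consider the differences between the squares of any two background entries of $c^{a,r}$. Over all $(a,r)$, these are $p=N^2\binom k2$ polynomials of degree at most $4k$. None is identically zero, because any line can be the kernel of such a matrix.

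Call the slopes generic if none of these polynomials vanishes. For generic slopes, their signs determine the table $\mu:[N]^2\to[k]$ that records the background entry of $c^{a,r}$ with largest absolute value.

Warren (1968) shows that $p\ge v$ polynomials of degree at most $s$ in $v$ variables have at most $(4esp/v)^v$ strict sign patterns. For fixed $k$, there are therefore only $\exp(O(N\log N))$ possible tables $\mu$. A uniformly random $\pi$ disagrees everywhere with a given $\mu$ with probability $(1-1/k)^{N^2}$. For large $N$, we can thus fix $\pi$ that agrees somewhere with every possible $\mu$.

For any generic slopes, choose $(a,r)$ with $\pi(a,r)=\mu(a,r)$, and normalize $c=c^{a,r}$ so that $\|c\|_\infty=1$. This norm is attained at a signal entry or at background entry $\pi(a,r)$. In either case, it is attained at the coordinate returned by $Q$ under some decision $(a,r,l)$. Generic slopes are dense and there are finitely many decisions. By compactness, such a decision and normalized kernel vector exist for all slopes.

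Extend $c$ by zeros. Its positive and negative parts are two scenarios in $[0,1]^n$. Under this decision they have the same pooled state, and their values differ by one. Every head has error at least $1/2$ on one of them. □
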